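# Latent Tree Graphical Models on a Known Tree in Transport Distance: Polylogarithmic Samples, or Almost Linear Time for Fixed State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a latent tree graphical model on a known tree when nothing is assumed about its conditional probability tables. Error is measured in transport distance, the expected fraction of observed variables that must be changed to turn a sample of the estimate into a sample of the truth. For $d$ observed variables with $n$ states and hidden variables with $k$ states, we show that: (*i*) $\mathrm{poly}(k,n,\log d,1/\epsilon)$ samples suffice for error $\epsilon$, with running time exponential in such a polynomial; (*ii*) $\Omega(\log d)$ samples are necessary for a small constant error on some trees, already for $k=n=2$. Misspecification by $\eta$ in total variation adds $O(\eta\log d)$ to the error in (*i*).

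For correctly specified models with $k$, $n$ and $\epsilon$ fixed, we give a second estimator that runs in time $d^{1+o(1)}$ and uses $d^{o(1)}$ samples. Both estimators return a latent tree model, in general on a different tree and with more hidden states. In total variation, the same task needs $\Omega(d)$ samples and contains the problem of learning parity with noise.

## 1. Introduction

Hidden Markov models and phylogenetic models explain many observed variables through a tree of small hidden ones. Spectral algorithms estimate such models from low order marginals (Mossel & Roch, 2006; Hsu et al., 2009; Parikh et al., 2011). Song et al. (2013) interpreted several of these algorithms as a recursive low rank decomposition of the probability tensor, and gave a Frobenius norm guarantee for misspecified models. They left the statistical analysis open. Their sketch gives an error that depends on singular values and grows exponentially with the number $d$ of observed variables, although their experiments showed no such growth. We ask how the cost of a hierarchical decomposition must grow with $d$, and whether singular values need to enter at all.

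The answer depends on the loss. The Frobenius norm is too weak: products of $d$ coins with biases $1/3$ and $2/3$ are exponentially close in it. Total variation is too strong. It requires $\Omega(d)$ samples even for independent coins, and four hidden states can encode noisy parity (Mossel & Roch, 2006). We use the transport distance, which controls every Lipschitz statistic of the whole sample. It is the finite form of the distance in which Ornstein & Weiss (1990) estimated stationary processes.

Earlier guarantees without conditioning assumptions restrict the problem in other ways. Cryan et al. (2001) and Choo et al. (2022) treat two-state models. Kakade et al. (2023) and Liu & Moitra (2025) use conditional queries. Sharan et al. (2018) predict the next symbol of any hidden Markov model from the true past, which does not control the sequences that the predictor itself generates. Cedillo Vayson de Pradenne & Cotler (2026) fit tree tensor networks under a Euclidean objective.

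The first contribution of this paper is that **polylogarithmically many samples suffice for every latent tree model on a known tree** (Theorem 4), and that logarithmically many can be necessary (Theorem 5). The upper bound is polynomial in the numbers of states and in $1/\epsilon$. It involves no singular value, mixing time or minimum probability. The running time is quasi-polynomial in $d$ when the other parameters are fixed. A covering argument for the whole class cannot give this bound, since the class contains $2^{\Omega(d)}$ well separated distributions.

The second contribution is an **almost linear time estimator** for correctly specified models on any known tree, when the numbers of states and the accuracy are fixed (Theorem 6). Its sample size is subpolynomial in $d$, though not polylogarithmic.

Several ingredients are borrowed. Fitting one layer and passing inferred hidden variables upward is an established heuristic (Hinton et al., 2006; Harmeling & Williams, 2011). The principle that conditioning on a few bits barely moves a concentrated measure comes from Ornstein theory; see Austin (2018). We also use minimum distance selection (Yatracos, 1985) and a soft covering argument in the style of Wyner (1975). Lemma 10 adapts the use of collisions to reduce the width of a branching program (Brody & Verbin, 2010; Steinberger, 2013).

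## 2. Background

**Latent tree graphical models.** The $d\ge3$ leaves of a tree $\mathcal T$ carry the observed variables $X=(X_1,\dots,X_d)\in[n]^d$. The other nodes carry hidden variables with at most $k$ states, where $k,n\ge2$. The joint law is a product of arbitrary conditional probability tables (CPTs) along $\mathcal T$. We write $\mathcal L(\mathcal T,k)$ for the resulting set of laws of $X$. By copying and suppressing hidden nodes, we may assume that they all have degree three. Throughout,
$$q=k^2,\qquad L=\lceil\log_2 d\rceil .$$

For any $t$ nodes and any $\xi\in(0,1/2)$, we can list $\exp(\mathrm{poly}(t,k,n,\log\frac1\xi))$ distributions that cover all possible joint laws of these nodes within total variation $\xi$. Indeed, the nodes belong to a tree model with at most $2t$ nodes, whose CPTs can be rounded. We call this list the *standard $\xi$-cover*. It also covers their laws given the values of other nodes, because such conditioning preserves the Markov property.

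**Transport distance.** Let $c\le1$ be a pseudometric on a finite set, and write $\mu f$ for the mean of $f$ under $\mu$. Then
$$W_c(\mu,\nu)=\min_{x\sim\mu,\ x'\sim\nu}\mathbb E\,c(x,x')=\max_{f\ 1\text{-Lipschitz}}(\mu f-\nu f),$$
where the minimum is over couplings. This distance is jointly convex and at most the total variation distance $\mathrm{TV}$. We write $W$ when $c$ is the fraction of coordinates at which two points of $[n]^d$ differ.

**Two inequalities.** Let $x$ have independent coordinates, let $x'$ be an independent copy, and let $f$ be 1-Lipschitz for a sum $\sum_w\bar c_w$ of coordinate pseudometrics. The Efron–Stein inequality gives
$$\operatorname{Var}f(x)\le\tfrac12\sum_w\mathbb E\,\bar c_w(x_w,x'_w)^2. \tag{1}$$
For a sum $N$ of independent indicators, the Chernoff bound gives
$$\Pr[N\ge s]\le2^{-s}\quad\text{if } s\ge6\,\mathbb EN. \tag{2}$$

Running times count arithmetic operations. Singular value decompositions and draws from explicit distributions are treated as exact.

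## 3. Hierarchical Structure

We first organize $\mathcal T$ into a shallow hierarchy. We then describe a recursive decomposition along this hierarchy and show that its local errors add.

### 3.1. Pieces with Small Boundaries

A *piece* is a connected set $v$ of nodes that contains a leaf and is joined to the rest of $\mathcal T$ by at most two edges, whose outer endpoints are hidden. Let $|v|$ be its number of leaves and $X_v$ their values. Let $Z_v\in[q]$ encode the states of the outer endpoints.

**Lemma 1** *Let $b\ge4$ be an integer and $B=5b$. From a piece $v$ with $|v|>b$ one can delete hidden nodes so that the components containing leaves are at most $B$ pieces, each with at most $|v|/b$ leaves and with its outer endpoints among the deleted nodes.*

**Proof** Root $v$ at a hidden node and scan it upward. Mark a node if more than $|v|/b$ leaves are joined to it by downward paths that avoid marked nodes. This marks at most $b-1$ nodes, all hidden. Also mark the inner endpoints of the boundary edges, and close the marked set under lowest common ancestors. At most $2b+1$ nodes are now marked, so deleting them leaves at most $4b+3$ components. Each has at most $|v|/b$ leaves. Each is adjacent to at most one marked node above it and, by the closure, at most one below it. ■

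Call these pieces the *children* of $v$. Apply the lemma recursively from $\mathcal T$, and call a piece *terminal* if $|v|\le b$. We assume $d>b$ unless stated otherwise. There are at most $2d$ pieces. Each leaf lies in at most $L-1$ nonterminal pieces, so
$$\sum_{v\text{ nonterminal}}|v|/d\le L-1. \tag{3}$$
A child $w$ of $v$ has weight $\omega_w=|w|/|v|\le1/b$.

We use two consequences of the Markov property. Given $Z_v$, the vector $X_v$ is independent of the other leaves. Given $Z_v$ and the variables $Z_w$ of its children, the vectors $X_w$ are independent, and the law of $X_w$ depends only on $Z_w$.

### 3.2. Hierarchical Decomposition

Each piece receives a *summary* $U_v\in\Omega_v$, which is a randomized function of $X_v$. Adapting a term of Song et al. (2013), we call the table that joins two levels a *linker*.

> **Algorithm 1**
>
> **Input:** the hierarchy, and a fresh batch of samples for each depth.
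>
> 1. For terminal $v$, set $\Omega_v=[n]^{|v|}$ and $U_v=X_v$.
> 2. For each nonterminal $v$, starting with the deepest:
>    - compute $V_v=(U_w)_{w\text{ child of }v}$ on the batch for this depth;
>    - choose a finite set $\Omega_v$ and a linker, a probability table $\lambda_v(x,u)$ on $(\prod_w\Omega_w)\times\Omega_v$;
>    - define $U_v$ as a fresh draw from $\lambda_v(u\mid x=V_v)$;
>    - define the decoder $D_v(u)$ as the conditional law of $x$ given $u$.
> 3. **Output** the following law $Q$. Draw the root summary from the second marginal of its linker. Then apply the decoders downward, independently in different pieces.

We discard states of $\Omega_v$ that have probability zero under $\lambda_v$. If $V_v$ has probability zero under $\lambda_v$, we set $U_v$ to a fixed default state. The law $Q$ is a latent tree model, with one hidden variable in $\prod_w\Omega_w$ for each nonterminal piece.

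### 3.3. Local Errors Control the Global Error

For terminal $v$, let $c_v$ be the normalized Hamming distance. Otherwise define
$$\bar c_w=\omega_wc_w,\qquad \rho_v(x,x')=\sum_w\bar c_w(x_w,x'_w),\qquad c_v(u,u')=W_{\rho_v}(D_v(u),D_v(u')).$$
By induction, $c_v\le1$, and the leaves decoded from $u$ and $u'$ can be coupled at expected normalized Hamming distance at most $c_v(u,u')$.

Two numbers measure a linker. Its *fit* $t_v$ is the total variation distance between its first marginal and the law of $V_v$ when $X\sim P$. The law of $(V_v,U_v)$ is then within $t_v$ of $\lambda_v$. Its *spread* is
$$\sigma_v=\max\ \mathbb E_{(x,u)\sim\lambda_v}\big|f_u(x)-D_v(u)f_u\big|,$$
where the maximum is over families $(f_u)$ of functions that are 1-Lipschitz for $\rho_v$.

**Theorem 2** *For $P\in\mathcal L(\mathcal T,k)$ and any linkers,*
$$W(P,Q)\le t_{\rm root}+\sum_{v\text{ nonterminal}}\frac{|v|}{d}\,(t_v+q\sigma_v).$$

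**Proof** Given a set of pieces that partitions the leaves, draw $X\sim P$, compute their summaries and decode them. The terminal pieces give $P$. The root alone gives a law within $t_{\rm root}$ of $Q$. We pass from one to the other by repeatedly replacing the children of a piece $v$ with $v$.

Given $(U_v,Z_v)$, the vector $V_v$ is independent of the other summaries in the partition. We can therefore leave those summaries unchanged and couple $V_v$ with a draw from $D_v(U_v)$. The step costs at most $|v|/d$ times
$$\mathbb E\,W_{\rho_v}\big(\mathrm{law}(V_v\mid U_v,Z_v),\,D_v(U_v)\big)
=\mathbb E\big[f_{U_v,Z_v}(V_v)-D_v(U_v)f_{U_v,Z_v}\big],$$
where the $f_{u,a}$ are optimal Lipschitz functions. The expression in brackets is at most $\max_{a\in[q]}|f_{U_v,a}(V_v)-D_v(U_v)f_{U_v,a}|$. This is a function of $(V_v,U_v)$ with values in $[0,1]$, and its mean under $\lambda_v$ is at most $q\sigma_v$. ■

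A summary therefore need not recover the true hidden state. It is enough that the part it discards has small spread.

## 4. Estimation from Few Samples

A *mixture* for $v$ is a table
$$\lambda(x,z)=\pi(z)\prod_wF_w(x_w\mid z_w), \tag{4}$$
where $w$ ranges over the children of $v$, $z_w\in[q]$, $\pi$ is a distribution, and each $F_w$ is a column-stochastic $|\Omega_w|\times q$ matrix. The law of $V_v$ is the first marginal of the mixture with
$$\pi^*=\mathrm{law}\big((Z_w)_w\big),\qquad F_w^*(\cdot\mid a)=\mathrm{law}(U_w\mid Z_w=a).$$
Columns indexed by values $a$ of probability zero play no role, and we ignore them.

In this section every linker is a mixture, with $u=z$. Its decoders are product laws, so (1) gives
$$\sigma_v\le1/\sqrt{2b}. \tag{5}$$

### 4.1. Short Lists of Conditional Laws

The matrix $F_w^*$ has exponentially many rows in $B$, and it depends on every parameter inside $w$. The next lemma shows that it nevertheless has a short approximate description, whatever the size of $w$.

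**Lemma 3** *Let $w$ be terminal, or let its linker and those below it be fixed mixtures. For $\zeta\in(0,1/2)$ one can list, without knowing $P$, $\exp(\mathrm{poly}(B,k,n,1/\zeta))$ distributions such that each column of $F_w^*$ is within total variation $\zeta$ of one of them.*

**Proof** For terminal $w$, use the standard cover. Otherwise let $y$ range over the children of $w$. A draw from $F_w^*(\cdot\mid a)$ takes three steps:

1. Draw $(Z_y)_y$ given $Z_w=a$.
2. Draw each $U_y$ independently from $F_y^*(\cdot\mid Z_y)$.
3. Draw $z$ from $\lambda_w(\cdot\mid(U_y)_y)$.

For one child $y$ at a time, replace each column of $F_y^*$ in step 2 by the empirical distribution of $M$ independent draws from it. To bound the effect, fix the outcome of step 1 and the summaries of the other children. By (4), the law in step 3 is proportional to $F_y(U_y\mid z_y)\,g(z)$, where $g$ does not depend on $U_y$. It is thus a convex combination of at most $q+1$ fixed laws: $g$ conditioned on each value of $z_y$, and the default state. Only the weights depend on $U_y$.

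Let $p_1,\dots,p_{q+1}$ be the mean weights. The $j$-th weight lies in $[0,1]$, so its variance is at most $p_j$. The expected change in total variation is therefore at most
$$\tfrac12\sum_j\sqrt{p_j/M}\le\sqrt{q/M}.$$
Take $M=\lceil4qB^2/\zeta^2\rceil$. Summing over the children shows that some choice of empirical distributions changes the output law by at most $\zeta/2$. Replacing the law in step 1 by a member of the standard $\zeta/2$-cover costs another $\zeta/2$.

The result is described by that member and by at most $BqM$ elements of the sets $\Omega_y$. Since $\log|\Omega_y|\le B\log(qn)$, listing all descriptions proves the lemma. ■

### 4.2. Correctly Specified and Misspecified Models

**Theorem 4** *Let $P\in\mathcal L(\mathcal T,k)$, and suppose that the samples are drawn independently from a law $P'$ with $\mathrm{TV}(P,P')\le\eta$. Given $\mathcal T,k,n$ and $\epsilon,\delta\in(0,1)$, one can use*
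$$\mathrm{poly}(k,n,\log d,1/\epsilon)\cdot\log(2/\delta)$$
*samples to compute a latent tree model $Q$ such that, with probability at least $1-\delta$,*
$$W(P,Q)\le\epsilon+2\eta\lceil\log_2d\rceil .$$
*The running time is $\exp(\mathrm{poly}(k,n,\log d,1/\epsilon))\log(2/\delta)$, and $\eta$ need not be known.*

**Proof** Set $b=\lceil2(qL/\epsilon)^2\rceil$ and $\xi=\epsilon/(10L)$. Consider a piece $v$ once the linkers below it are fixed. Let $\mu$ be the law of $V_v$ under $P$.

Form candidate mixtures by taking $\pi$ from the standard $\xi/2$-cover and each column of each $F_w$ from Lemma 3, with $\zeta=\xi/(2B)$. The number $N$ of candidates satisfies $\log N\le\mathrm{poly}(k,n,L,1/\epsilon)$. The first marginal $\nu_0$ of some candidate is within $\xi$ of $\mu$.

For every pair of first marginals $\nu,\nu'$, form the event $\{x:\nu(x)>\nu'(x)\}$. Take a batch of $O(\xi^{-2}\log(Nd/\delta))$ samples. By Hoeffding's inequality, except with probability $\delta/(2d)$, the empirical frequencies of all these events are within $\xi+\eta$ of their probabilities under $\mu$.

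Choose as $\lambda_v$ the candidate whose first marginal $\nu$ minimizes the largest deviation from these frequencies. For $\nu_0$, and hence for $\nu$, that deviation is at most $2\xi+\eta$. The event formed from the pair $\nu,\nu_0$ then gives $\mathrm{TV}(\nu,\nu_0)\le4\xi+2\eta$. Thus $t_v\le5\xi+2\eta$.

With probability at least $1-\delta$ this holds at every piece. Theorem 2, (3) and (5) give
$$W(P,Q)\le L(5\xi+2\eta)+\frac{Lq}{\sqrt{2b}}\le\epsilon+2\eta L.$$
At most $L$ batches are used, and all lists and tables have size $\exp(\mathrm{poly}(k,n,L,1/\epsilon))$. If $d\le b$, apply the same selection once to the standard $\xi$-cover for the leaves. ■

### 4.3. A Lower Bound on the Sample Complexity

The dependence on $d$ cannot be removed. Events that are rare at each level can together affect a constant fraction of the leaves.

**Theorem 5** *Let $\mathcal T$ be the complete 16-ary tree of depth $h\ge1$, so that $d=16^h$, and let $k=n=2$. Every estimator $Q$ that uses at most $h$ samples has $\mathbb E\,W(P,Q)\ge10^{-3}$ for some $P\in\mathcal L(\mathcal T,2)$.*

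**Proof** Let $p=1/(8h)$. Give each nonroot node $v$ a parameter $\theta_v\in\{0,1\}$ and an independent coin that succeeds with probability $p\theta_v$. A node has state 1 exactly when its own coin or that of an ancestor succeeds. This defines $P_\theta$.

In this proof, $|v|$ counts the leaves under a node $v$, and the *density* of $v$ is the fraction of them in state 1. If $v$ has state 0, its density is at most the sum of $|w|/|v|$ over the successful coins at nodes $w$ strictly below it. This sum has mean at most $1/8$ and variance at most $p/15$.

Take any coupling of $P_\theta$ and $P_{\theta'}$, and extend it to the coins. For $v$ with $\theta_v=1$ and $\theta'_v=0$, consider two events.

- $A_v$: in the first sample, $v$ has state 1, while its parent has state 0 and density at most $1/2$. Markov's inequality gives $\Pr[A_v]\ge p\cdot\frac78\cdot\frac57=\frac58p$.
- $A'_v$: in the second sample, $v$ has state 0 and density at least $3/4$. Chebyshev's inequality gives $\Pr[A'_v]\le p/4$.

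Suppose that $A_v$ holds and $A'_v$ does not. If $v$ has state 0 in the second sample, the samples disagree on at least a quarter of its leaves. Otherwise its parent has state 1 there, and they disagree on at least half of the parent's leaves.

The nodes for which $A_v$ holds have disjoint leaf sets. So do the maximal nodes whose fraction of disagreements is at least $1/4$. Hence
$$W(P_\theta,P_{\theta'})\ge\frac14\cdot\frac{3p}{8}\sum_{v:\ \theta_v=1,\ \theta'_v=0}\frac{|v|}{d}. \tag{6}$$

Now draw $\theta$ uniformly and reveal all the coins of the samples to the estimator. Draw $\theta'$ independently from the posterior. With probability at least $\frac12(1-p)^h\ge\frac7{16}$, we have $\theta_v=1$ and no observed success at $v$. In that case $\theta'_v=0$ with probability at least $1/2$. The sum in (6) therefore has mean at least $h/5$, so $\mathbb E\,W(P_\theta,P_{\theta'})\ge3/1280$. The pairs $(\theta,Q)$ and $(\theta',Q)$ have the same law, and the triangle inequality gives $\mathbb E\,W(P_\theta,Q)\ge3/2560$. ■

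## 5. Estimation in Almost Linear Time

The bound (5) calls for $b\gg\log^2d$, which makes the tables superpolynomial. We now take $b$ to be a small power of $\log d$. The new linker keeps a few unusual children in the summary, so that its spread is a small multiple of the variation it discards. We then bound that variation over all levels together.

**Theorem 6** *Fix $k,n$ and $\epsilon,\gamma\in(0,1)$. Given $\mathcal T$ and*
$$\exp(O(\log^\gamma d))\log(2/\delta)$$
*independent samples from any $P\in\mathcal L(\mathcal T,k)$, one can compute in time*
$$d\cdot\exp(O(\log^\gamma d))\log(2/\delta)$$
*a latent tree model $Q$ with $W(P,Q)\le\epsilon$, with probability at least $1-\delta$. The implied constants depend only on $k,n,\epsilon,\gamma$.*

The proof occupies the rest of this section. Set $\alpha=\gamma/25$ and
$$b=\lceil L^\alpha\rceil,\quad R=\lceil L^{\alpha^2}\rceil,\quad s=R^3,\quad\beta=s/b,$$
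$$r=\lceil6/\alpha\rceil,\quad I=\lceil14/\alpha^2\rceil,\quad\xi=\beta(2\beta)^r.$$
The numbers $r$ and $I$ are constants. Theorem 4 handles bounded $d$, so we may assume that $d$ is large. Then $2\beta\le L^{-\alpha/2}$, and
$$\beta\le\tfrac14,\quad L^{-7}\le\xi\le L^{-3},\quad R^{-I}\le\xi^2,\quad 2^{-s}\le\xi,\quad 6IR^2\le s. \tag{7}$$

### 5.1. A Spectral Fit without Inverses

**Lemma 7** *Let $\mu$ be the first marginal of a mixture with $m$ children, and let $N=q^m\prod_w|\Omega_w|$. From $(N/\xi)^{O(1)}\log(2/\delta)$ samples of $\mu$, and in time $(N/\xi)^{O(mq^2)}\log(2/\delta)$, one can find with probability at least $1-\delta$ a mixture whose first marginal is within total variation $\xi$ of $\mu$.*

**Proof** Write $\mu=(\bigotimes_wF_w^*)\pi^*$. Let $1/\zeta$ be an integer. We use $\approx$ for equality up to $\zeta N^{O(1)}$ in Frobenius norm, with an absolute constant in the exponent. With $O(\zeta^{-2}\log(N/\delta))$ samples, the empirical table satisfies $\hat\mu\approx\mu$ with the required probability.

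Let $\Phi_w$ hold the top $\min(q,|\Omega_w|)$ left singular vectors of the matricization of $\hat\mu$ along mode $w$. Put $\Pi_w=\Phi_w\Phi_w^\top$ and $\Pi=\bigotimes_w\Pi_w$. The corresponding matricization of $\mu$ has rank at most $q$. The Eckart–Young theorem thus gives $\Pi_w\hat\mu\approx\hat\mu$ for each $w$, and hence $\Pi\mu\approx\mu$.

Round $\Phi_w$ to a matrix $\tilde\Phi_w$ with entries in $\zeta\mathbb Z$. The *signature* of a column-stochastic matrix $F$ with entries in $\zeta\mathbb Z$ is the pair $(\tilde\Phi_w^\top F,\ F^\top F)$. The signature and the column sums are sums of contributions from the rows of $F$, and the partial sums take $(N/\zeta)^{O(q^2)}$ values. Dynamic programming over the rows therefore lists one stochastic matrix for every attainable signature.

Since $F_w^*$ can be rounded to the grid, the list contains a matrix $F_w$ with
$$\Pi_wF_w\approx\Pi_wF_w^*,\qquad F_w^\top F_w\approx F_w^{*\top}F_w^*.$$
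Let $\nu=(\bigotimes_wF_w)\pi^*$. Stochastic matrices with $q$ columns have operator norm at most $\sqrt q$, and $q^m\le N$. Replacing one factor at a time gives $\Pi\nu\approx\Pi\mu$ and $\|\nu\|_F^2\approx\|\mu\|_F^2$. Thus $\langle\nu,\mu\rangle\approx\langle\Pi\nu,\mu\rangle\approx\|\mu\|_F^2$, and
$$\|\nu-\mu\|_F^2\le\zeta N^{O(1)}.$$

For each choice of one matrix from every list, minimize $\|(\bigotimes_wF_w)\pi-\hat\mu\|_1$ over distributions $\pi$ by linear programming. Return the best result. It suffices to take $1/\zeta$ to be a large fixed power of $\lceil N/\xi\rceil$. ■

### 5.2. Linkers That Keep Exceptions

At a piece $v$, fit a mixture $\lambda(x,z)$ to the law of $V_v$ by Lemma 7, with failure probability $\delta/(2d)$. From now on we assume that all fits succeed. The linker is built from $\lambda$ in three steps.

**Choosing a scale.** Let $\tau_i=R^{-i}$ for $0\le i\le I$. Among the closed $\bar c_w$-balls of radius $\tau_i$ in $\Omega_w$, let $\Gamma_w(a,i)$ have the largest mass under $F_w(\cdot\mid a)$. Let $p_w(a,i)$ be the mass outside it, and put
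$$e_i(z)=\sum_wp_w(z_w,i).$$
Let $i(z)$ be the least $i<I$ with $e_{i+1}(z)-e_i(z)\ge R^2$, or $I$ if there is none. Since $e_0(z)=0$, we have $e_{i(z)}(z)\le IR^2$.

**Recording exceptions.** Call a child $w$ *regular* if $x_w\in\Gamma_w(z_w,i(z))$, and *exceptional* otherwise. Let $J$ be the set of exceptional children. The *record* is
$$S=\big(z,\ J,\ (x_w)_{w\in J}\big).$$
Given $S$, the vector $x$ has a product law $D(S)$. Under it, a regular coordinate has law $F_w(\cdot\mid z_w)$ conditioned on $\Gamma_w(z_w,i(z))$. For a given $w$, this law depends only on the pair $(z_w,i(z))$, which we call the *label* of $w$.

Let $\lambda'$ be $\lambda$ conditioned on $|J|\le s$. By (2) and (7), $\mathrm{TV}(\lambda,\lambda')\le\xi$. The conditioning does not change $D(S)$.

**Merging close records.** Give the records in the support of $\lambda'$ the distance $W_{\rho_v}(D(S),D(S'))$. Let $\Omega_v$ be a maximal set of them at pairwise distance greater than $\xi$. Map each record $S$ to some $u\in\Omega_v$ within distance $\xi$. The linker $\lambda_v$ is the law of $(x,u)$ under $\lambda'$.

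By construction and by convexity,
$$t_v\le2\xi,\qquad W_{\rho_v}(D_v(u),D(u))\le\xi\quad(u\in\Omega_v). \tag{8}$$

### 5.3. Computational Complexity

Records contain the summaries of exceptional children, so their size could compound across levels. Merging prevents this, because the exceptional children have total weight at most $\beta$.

**Lemma 8** *Every piece satisfies $\ln|\Omega_v|=O(L^{20\alpha})$.*

**Proof** Let $g_0=0$ and $g_{j+1}=B\ln(2qn)+sg_j$. We show by induction up the hierarchy that $|\Omega_v|\le e^{g_{r+1}}$, and that for $0\le j\le r$ the set $\Omega_v$ splits into at most $e^{g_j}$ classes of $c_v$-diameter at most $(2\beta)^j$. Both claims hold for terminal pieces, and the second is trivial for $j=0$.

For nonterminal $v$ and $0\le j\le r$, group the records by $z$, by $J$, and by the classes at index $j$ of the exceptional coordinates. There are at most $(2q)^Be^{sg_j}\le e^{g_{j+1}}$ groups. Two records in one group are at distance at most $\beta(2\beta)^j$.

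For $j=r$ this distance is $\xi$, so each group contains at most one element of $\Omega_v$. For $j<r$, (8) shows that elements of $\Omega_v$ in one group are at $c_v$-distance at most $\beta(2\beta)^j+2\xi$. This is at most $(2\beta)^{j+1}$ because $\beta\le1/4$. Finally, $g_{r+1}=O(Bs^r)=O(L^{20\alpha})$. ■

In Lemma 7 we therefore have $\ln N=O(L^{21\alpha})$. Each fit takes $\exp(O(L^{22\alpha}))\log(2/\delta)$ time and samples. The records, balls and transport distances are computed in time polynomial in $N$. There are at most $2d$ pieces and $L$ batches, which gives the resource bounds of Theorem 6.

### 5.4. Approximation Guarantee

Define the *discarded variation* of a record by
$$A(S)=\sum_{w\notin J}\mathbb E\,\bar c_w(x_w,x'_w)\in[0,1],$$
where $x$ and $x'$ are independent draws from $D(S)$. Let $A_v=\mathbb E_{\lambda'}A(S)$.

**Lemma 9** $\sigma_v\le A_v/\sqrt R+5\xi$.

**Proof** A regular coordinate lies in a set of $\bar c_w$-diameter at most $2\tau_{i(z)}$. By (1), a 1-Lipschitz function has variance at most $\tau_{i(z)}A(S)$ under $D(S)$. By (8), $D(S)$ is within $2\xi$ of $D_v(u)$. Passing from $\lambda'$ to $\lambda$, we obtain
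$$\sigma_v\le\mathbb E_\lambda\sqrt{\tau_{i(z)}A(S)}+3\xi. \tag{9}$$

Fix $z$, and write $i=i(z)$ and $\bar A=\mathbb E_\lambda[A(S)\mid z]$. If $i=I$, the square root in (9) is at most $\xi$.

Suppose that $i<I$. Every ball of radius $\tau_{i+1}$ has mass at most $1-p_w(z_w,i+1)$. So for any $x'_w$, the points of $\Gamma_w(z_w,i)$ farther than $\tau_{i+1}$ from $x'_w$ have mass at least $p_w(z_w,i+1)-p_w(z_w,i)$. Averaging over $x'_w$ and summing over $w$ gives
$$\bar A\ge\tau_{i+1}\big(e_{i+1}(z)-e_i(z)\big)\ge R\tau_i.$$
By Jensen's inequality, the conditional mean of the square root is at most $\sqrt{\tau_i\bar A}\le\bar A/\sqrt R$. Returning from $\lambda$ to $\lambda'$ costs at most another $\xi$. ■

It remains to sum $A_v$ over the levels. The key fact is that a chain with few states makes few random choices of lasting effect.

**Lemma 10** *Let $Y_1,\dots,Y_T$ be a Markov chain, not necessarily homogeneous, with at most $K$ states at each time. For each $j<T$, run an independent continuation from $Y_j$. The expected number of $j$ whose continuation differs from $Y$ at all times $j+1,\dots,T$ is at most $(CK^2\ln 2T)^K$, for an absolute constant $C$.*

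**Proof** Call a random map *coalescing* if it is a composition of independent random maps between finite sets, each of which takes independent values at distinct points. Deterministic maps are included. Two trajectories under such a composition move independently until they meet, and then stay together.

Consider at most $T$ independent coalescing maps $G_j$ between successive sets of size $K$. Let $O$ be the final image of a fixed starting point. The *influence* of a set of maps is the probability that resampling them changes $O$. Let $a_K$ be the supremum of the sum of the influences of the individual maps. Realizing the transitions of $Y$ by random maps with independent values shows that it suffices to bound $a_K$. Clearly $a_1=0$.

*Randomness forces collisions.* Let $\kappa_j$ be the probability that $G_j$ is not injective, let $G'_j$ be an independent copy, and let $m_u$ be the law of $G_j(u)$. Independent trajectories with the same endpoint have met, so $\langle m_u,m_{u'}\rangle\le\kappa_j$ for $u\ne u'$. Cauchy–Schwarz gives $\|\sum_um_u\|^2\ge K$. Hence
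$$\Pr[G_j\ne G'_j]\le K-\sum_u\|m_u\|^2\le\sum_{u\ne u'}\langle m_u,m_{u'}\rangle\le K^2\kappa_j. \tag{10}$$

*Passing to blocks.* Put $\Lambda=3\ln2T$ and $H=6K^2(\Lambda+1)$. Cut the sequence into consecutive *full* blocks with $\sum\kappa_j\in[\Lambda,\Lambda+1]$, followed by at most one block with a smaller sum.

Fix a block and condition on the maps outside it. Let $o$ be the most likely value of $O$. Then $\Pr[O\ne o]$ is at most the conditional influence of the block. Let $N$ count the $j$ in the block with $G_j\ne G'_j$. If resampling $G_j$ changes $O$, then $G_j\ne G_j'$ and one of the two outputs differs from $o$. By symmetry, the individual influences in the block sum to at most $2\,\mathbb E[N\mathbf 1_{O\ne o}]$.

By (10) and (2), this is at most $2H$ times the influence of the block, plus $2T2^{-H}$. These additive terms total at most 1 over all blocks.

*Removing a state.* Condition on every second block, and call the other blocks *free*. The composition of a full block is injective with probability at most $e^{-\Lambda}$. The event that some conditioned full block is injective therefore contributes at most $T^2e^{-\Lambda}\le1$ to the total influence of the free blocks.

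Outside this event, each conditioned full block has its image in a set of size $K-1$. All but at most two free blocks lie between two conditioned full blocks. Each of these, followed by the next conditioned block, is a coalescing map between sets of size $K-1$. Together they form a sequence of the kind considered above, and resampling one of them changes $O$ only if it changes the output of that sequence. The free blocks thus have total influence at most $a_{K-1}+3$.

Applying this to both parities gives $a_K\le4H(a_{K-1}+3)+1$, and the lemma follows. ■

**Lemma 11** $\sum_{v\text{ nonterminal}}\frac{|v|}{d}A_v\le(\log L)^{O(1)}$.

**Proof** Generate $Q$ by drawing at each piece a record $S_v$ from $\lambda'$ given the summary, and then drawing the children's summaries from $D(S_v)$. Moving from $v$ to a nonterminal child $w$ adds at most $t_v+t_w\le4\xi$ to the total variation distance between the law of the decoded summary and the linker's second marginal. Hence $|\mathbb E_QA(S_v)-A_v|\le4L\xi$. Since $4L^2\xi=o(1)$, it suffices to bound
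$$\sum_v\frac{|v|}d\,\mathbb E_QA(S_v)=\sum_{w\ne\rm root}\frac{|w|}d\,\mathbb E_Q\big[\mathbf 1_{w\text{ regular}}\ c_w(u_w,u'_w)\big]. \tag{11}$$
Here $u_w$ is the decoded summary of $w$, and $u'_w$ is an independent draw from the law specified by its label.

Say that two decodings *match* at a piece if it is regular in both and has the same label. Decode $u$ and $u'$ independently, and choose a uniform leaf of $w$. We claim that $c_w(u,u')$ is at most the probability of no match at any piece strictly below $w$ that contains this leaf. For terminal $w$, that probability is 1. Otherwise, couple $D_w(u)$ and $D_w(u')$ by drawing the records independently. Give matching children the same summary, and draw the other summaries independently. The claim follows by induction.

Fix a leaf, and let $w_1,\dots,w_t$ be the nonroot pieces containing it, from the top down, so that $t\le L$. Let $\ell_j$ be the label of $w_j$, or $*$ if $w_j$ is exceptional. Given a value $\ell_j\ne*$, the later labels are independent of the earlier ones. Call $j$ *lasting* if $\ell_j\ne*$ and an independent continuation from $\ell_j$ never matches the original sequence again. By the claim, (11) is at most the expected number of lasting indices for a uniform leaf.

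For $1\le j\le T=t-r$, set $Y_j=(j',\ell_{j'})$, where $j'\ge j$ is the first index with $\ell_{j'}\ne*$. However, from the first $j$ with $\ell_j=\dots=\ell_{j+r}=*$ onward, set $Y_j=\dagger$.

This is a Markov chain. The state $\dagger$ is absorbing. If $j'>j$, then $Y_{j+1}=Y_j$. If $j'=j$, the future depends only on $\ell_j$. At each time the chain has at most $K=q(I+1)(r+1)+1$ states, which is a constant.

Suppose that $Y$ never reaches $\dagger$. If a continuation meets $Y$, the two label sequences match at some later index. So every lasting $j<T$ is counted in Lemma 10. At most $r+1$ indices satisfy $j\ge T$.

Finally, choose the uniform leaf by descending with probabilities $\omega_w$. Given the decoding and the current piece, the next piece is exceptional with probability at most $\beta$. Thus $\dagger$ is reached with probability at most $L\beta^{r+1}$. It follows that (11) is at most
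$$(CK^2\ln2L)^K+r+1+L^2\beta^{r+1},$$
and the last term is at most $L^2\xi=o(1)$. ■

**Proof of Theorem 6** The resource bounds were shown in §5.3. All fits succeed with probability at least $1-\delta$. In that event Theorem 2, (3), (8) and Lemmas 9 and 11 give
$$W(P,Q)\le(2+5q)L\xi+\frac{q\,(\log L)^{O(1)}}{\sqrt R}=O\big(L^{-\alpha^2/3}\big).$$
This is at most $\epsilon$ for large $d$. ■

## 6. Conclusions

In transport distance, estimating a latent tree model on a known tree needs no assumption on its CPTs. For fixed state spaces and a small fixed accuracy, the worst-case sample complexity lies between $\Omega(\log d)$ and $(\log d)^{O(1)}$. In the same regime, correctly specified models can be estimated in time $d^{1+o(1)}$.

The two upper bounds come from different estimators. Their exponents and constants are large, and we make no claim of practical efficiency. We do not know whether one estimator can achieve both polylogarithmic sample size and polynomial time. We also do not know whether these bounds survive when the misspecification is small only in transport distance.
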